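# Loss of stress regularity at a flat boundary in convex vectorial variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the stress field of a convex vectorial variational problem can lose differentiability at a flat part of a smooth boundary, although all data are smooth. The energy densities have growth $p\ge 2$ and satisfy the convexity inequality of Knees with exponents $r=2$, $s=p-2$. For $p=2$ and every dimension $d\ge2$ we construct a Dirichlet problem with eight components and a Neumann problem with six components whose stresses are not in $W^{1,2}(\Omega)$. With sufficiently many components, the examples rule out any prescribed order of differentiability above $\frac1q+\frac14$ in $L^q$, $q>\frac43$. A matching estimate shows that this order is optimal for $\frac43<q\le p'$ when the number of components is unrestricted. Within this class, the interior regularity $\sigma\in W^{1,p'}_{\rm loc}$ therefore extends to the boundary if $p>4$ and does not if $2\le p<4$.

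**Keywords** Global stress regularity · Degenerate convex variational problem · Boundary layer · Counterexample · Nikolskii space

**Mathematics Subject Classification** 49N60 · 35J70 · 35B65 · 74G40

## 1 Introduction

We ask how rough the stress field of a convex, possibly degenerate, variational problem can be when neither the domain nor the data have a singularity. Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain with exterior normal $\mathfrak n$. Each component of $\partial\Omega$ belongs either to the Dirichlet part $\Gamma_D$ or to the Neumann part $\Gamma_N$. With $V=\{v\in W^{1,p}(\Omega,\mathbb R^m): v|_{\Gamma_D}=0\}$, the problem is to minimize

$$
I(u)=\int_\Omega \big(W(\nabla u)-f\cdot u\big)-\int_{\Gamma_N}H\mathfrak n\cdot u\qquad\text{over } u\in g+V. \tag{1.1}
$$

The stress of a minimizer is $\sigma=DW(\nabla u)$. The density $W$ has growth $p\ge2$ and satisfies

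$$
\mathcal B(A,B):=W(A)-W(B)-DW(B):(A-B)\ \ge\ c\,\frac{|DW(A)-DW(B)|^2}{(1+|A|+|B|)^{p-2}}. \tag{1.2}
$$

This is the convexity inequality of Knees [7] with $r=2$ and $s=p-2$. All examples in [7] with $p\ge2$ have these exponents. For $p=2$ it means that $W$ is convex and $DW$ is Lipschitz continuous.

Carstensen and Müller [4] proved the interior regularity $\sigma\in W^{1,p'}_{\rm loc}(\Omega)$. They reached the boundary for scalar problems with $p=2$ and radial $W$. Knees [7] proved that $\sigma$ lies in the Nikolskii space $\mathcal N^{1/2,p'}(\Omega)$ on a large class of Lipschitz domains. In [7, Sect. 2.4] she left open whether the interior result holds up to a smooth boundary for general $W$.

Full differentiability up to the boundary is known under additional structure, for instance for the $p$-Laplace system [5]. In evolutionary plasticity with hardening, normal derivatives of order slightly above $\frac12$ were obtained in [6]. The order $\frac35-\varepsilon$ was reached in [3] for kinematic hardening or Dirichlet conditions. Obstacles to global estimates in perfect plasticity, where the growth is linear, are discussed in [12]. We know of no earlier counterexample in the class (1.2).

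Our main result, Theorem 2.1, answers the question of Knees in the negative and quantifies the loss. For every integer $J\ge2$ we construct a problem with $f=0$, smooth boundary data and a Lipschitz minimizer such that

$$
\sigma\notin\mathcal N^{\theta,q}(\Omega)\quad\text{if}\quad \frac1q+\kappa_J<\theta<1,\qquad\text{where }\kappa_J=\frac1{4(1-2^{-J})}. \tag{1.3}
$$

We need $m=4J$ components for Dirichlet conditions and $m=2J+2$ for Neumann conditions. The limit $\frac14$ of $\kappa_J$ cannot be lowered, since Theorem 3.1 gives $\sigma\in\mathcal N^{1/q+1/4,q}(\Omega)$ for smooth data and $\frac43<q\le p'$. For $p=q=2$, the best order valid for all $m$ is thus exactly $\frac34$.

The exponent can be explained by scaling. Suppose that the normal derivative of $u$ has size one in a layer of thickness $\delta$ and oscillates along the boundary with frequency $k$. The tangential derivative of $u$ then has size $a=k\delta$, and the stress may have the same size. Its tangential derivatives stay bounded in $L^2$ as long as $a^2k^2\delta=a^4/\delta$ is bounded. The extreme case is $a=\delta^{1/4}$.

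The difficulty is to generate such a layer from smooth data with a single convex density. We use a finite chain of layers with a common amplitude $a$ and thicknesses given by $\delta_j^2=a^4\delta_{j-1}$. A single layer need not be compatible with (1.2), but its deficit is covered by the surplus of the coarser ones. The refinement towards the boundary is reminiscent of the branching patterns of Kohn and Müller [8]. The strategy of prescribing the solution first and finding $W$ afterwards comes from constructions of interior singularities [9,10,13].

Section 2 contains the assumptions and the counterexample. Section 3 gives the matching estimate. The explicit layers and their properties are treated in the appendix.

## 2 The counterexample

### 2.1 Notation

Throughout, $d\ge2$, $p\ge2$ and $p'=p/(p-1)$. We put $\Omega_\eta=\{z\in\Omega:\operatorname{dist}(z,\partial\Omega)>\eta\}$. For $0<\theta<1<q<\infty$, the space $\mathcal N^{\theta,q}(\Omega)$ consists of those $\sigma\in L^q(\Omega)$ for which there is a constant $C$ with

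$$
\|\sigma(\cdot+h)-\sigma\|_{L^q(\Omega_\eta)}\le C|h|^\theta\qquad\text{whenever } 0<|h|<\eta .
$$

It contains $W^{\theta,q}(\Omega)$ and $W^{1,q}(\Omega)$.

Points are written $z=(x,y)\in\mathbb R^{d-1}\times\mathbb R$. We often compare two points $z$ and $\tilde z$. For a function $F$ we then write

$$
F=F(z),\qquad \tilde F=F(\tilde z),\qquad \triangle F=\tilde F-F .
$$

In this section and the appendix, $t=\tilde x_1-x_1$. We identify $\mathbb C$ with $\mathbb R^2$, so the inner product of $\alpha_1,\alpha_2\in\mathbb C$ is $\operatorname{Re}(\bar\alpha_1\alpha_2)$.

### 2.2 The energy densities

We consider $W:\mathbb R^{m\times d}\to\mathbb R$ with the following properties.

**H1** $W\in C^1(\mathbb R^{m\times d})$.

**H2** $c|A|^p-C\le W(A)\le C(1+|A|)^p$ and $|DW(A)|\le C(1+|A|)^{p-1}$ for some $c,C>0$.

**H3** Inequality (1.2) holds for some $c>0$ and all $A,B$.

By convexity, $u\in g+V$ minimizes (1.1) if and only if

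$$
\int_\Omega\sigma:\nabla\varphi=\int_\Omega f\cdot\varphi+\int_{\Gamma_N}H\mathfrak n\cdot\varphi\qquad\text{for all }\varphi\in V. \tag{2.1}
$$

In that case

$$
I(\hat u)-I(u)=\int_\Omega\mathcal B(\nabla\hat u,\nabla u)\qquad\text{for all }\hat u\in g+V. \tag{2.2}
$$

In particular, all minimizers have the same stress. The next lemma is standard.

**Lemma 2.1** *A function $W\in C^1$ satisfies* **H3** *if and only if it is convex and, for some $C_1$,*

$$
|DW(A)-DW(B)|\le C_1(1+|A|+|B|)^{p-2}|A-B|. \tag{2.3}
$$

*Proof* Put $P=DW(A)-DW(B)$. Since $\mathcal B(A,B)+\mathcal B(B,A)=P:(A-B)$, **H3** implies convexity and (2.3).

Conversely, let $\Lambda=3^{p-2}C_1(1+|A|+|B|)^{p-2}$ and $A'=A-P/\Lambda$. Then $|A'-A|\le|A-B|$. Convexity and (2.3) give

$$
W(B)+DW(B):(A'-B)\le W(A')\le W(A)+DW(A):(A'-A)+\tfrac\Lambda2|A'-A|^2 .
$$

Hence $\mathcal B(A,B)\ge|P|^2/(2\Lambda)$. □

We obtain $W$ from a version of the extension theorem of Azagra and Mudarra [2]. We include the short proof by duality, compare [1,14], because we also need the growth conditions.

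**Lemma 2.2** *Let $Z$ be a nonempty set, and let $\xi,\sigma:Z\to\mathbb R^{m\times d}$ and $\mathcal E:Z\to\mathbb R$ be bounded. Assume that, for some $c>0$,*

$$
\triangle\mathcal E-\sigma:\triangle\xi\ge\tfrac c2|\triangle\sigma|^2\qquad\text{for all }z,\tilde z\in Z. \tag{2.4}
$$

*Then for every $p\ge2$ there is a density $W$ satisfying* **H1–H3** *with $DW(\xi)=\sigma$ on $Z$.*

*Proof* Define

$$
\Psi(P)=\sup_{\tilde z\in Z}\big\{P:\tilde\xi-\tilde{\mathcal E}+\tfrac c2|P-\tilde\sigma|^2\big\}.
$$

The function $\Psi-\frac c2|\cdot|^2$ is a supremum of affine functions with bounded coefficients. Hence the convex conjugate $\Psi^*$ has a Lipschitz gradient, and $\Psi^*(A)=\frac1{2c}|A|^2+O(1+|A|)$.

By (2.4), $\Psi(\sigma)=\sigma:\xi-\mathcal E$ at every $z\in Z$. It follows that $\Psi(P)\ge\Psi(\sigma)+\xi:(P-\sigma)$ for all $P$, that is, $D\Psi^*(\xi)=\sigma$. By Lemma 2.1, the density $W(A)=\Psi^*(A)+(|A|-R)_+^p$ with $R>\sup|\xi|$ has the required properties. □

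### 2.3 Oscillating boundary layers

**Definition 2.1** (Mode) A mode is a triple $(k,U,S)$. Here $k>0$, and $U,S$ are real functions of $y\ge0$ with $S\in C^{1,1}$ and $U$ Lipschitz and piecewise smooth. We write $U'$ for the right derivative. The fields of the mode are

$$
v=Ue^{ikx_1},\qquad \psi=\frac{S}{ik}e^{ikx_1},\qquad w=SU',
$$

$$
\Sigma=-\partial_y\psi\otimes e_1+\partial_1\psi\otimes e_d=e^{ikx_1}\Big(\frac{iS'}k\otimes e_1+S\otimes e_d\Big).
$$

For a family of $L$ modes we stack $v,\psi\in\mathbb R^{2L}$ and $\Sigma\in\mathbb R^{2L\times d}$, and we add the functions $w$.

The fields $v$, $\Sigma$ and $w$ play the roles of displacement, stress and energy, and $\operatorname{div}\Sigma=0$. In view of (2.4), the quantity to be bounded from below is

$$
\beta=\triangle w-\Sigma:\triangle\nabla v .
$$

The following lemma is the core of the construction and is proved in the appendix. The labels (D) and (N) refer to the two boundary conditions.

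**Lemma 2.3** *Let $J,\nu\ge2$ be integers, $a=\nu^{-2^{J-2}}$ and $\delta=a^{1/\kappa_J}$. Let $L=2J-1$ in case* (D) *and $L=J$ in case* (N). *There are $L$ modes and a function $Q(z,\tilde z)\ge0$ with the following properties on $\{y\ge0\}$. The constants $c,C>0$ depend only on $J$.*

1. *We have $|v|\le Ca$ and $|\nabla v|+|\psi|+|\Sigma|+|w|\le C$. The fields $\psi,\Sigma,w$ vanish for $y\ge1$ and are Lipschitz for each fixed $a$. On $\{y=0\}$, $v=0$ in case* (D) *and $\psi=0$ in case* (N).
2. *$\beta\ge cQ-C|\triangle z|^2$.*
3. *$|\triangle\Sigma|+|\triangle w|\le C\sqrt Q$ and $|\psi\cdot\triangle\partial_yv+tw|\le C|t|\sqrt Q$.*
4. *$|(\Sigma(x,y+\delta/4)-\Sigma(x,y))e_1|\ge ca$ for $0\le y\le3\delta/4$.*

### 2.4 Loss of stress regularity

**Theorem 2.1** *Let $d\ge2$, $p\ge2$, and let $J\ge2$ be an integer. Let $\Omega\subset\{y>0\}$ be a bounded smooth domain containing $(0,1)^{d-1}\times(0,3)$, and let $f=0$. Consider either of the cases*

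(D) *$\Gamma_D=\partial\Omega$, $m=4J$ and $g=(\frac12|x|^2,\frac12y^2,0,\dots,0)$;*

(N) *$\Gamma_N=\partial\Omega$ and $m=2J+2$.*

*Then there is a density $W$ satisfying* **H1–H3**, *and in case* (N) *a field $H\in C^\infty(\overline\Omega)$ with $H\mathfrak n=0$ on $\partial\Omega\cap\{y=0\}$, such that* (1.1) *has a Lipschitz minimizer whose stress satisfies*

$$
\sigma\notin\mathcal N^{\theta,q}(\Omega)\qquad\text{for all }q\in(1,\infty)\text{ and }\theta\text{ with }\ \tfrac1q+\kappa_J<\theta<1 .
$$

*In particular, $\sigma\notin W^{1,q}(\Omega)$ if $\frac1q+\kappa_J<1$.*

*Proof* We place infinitely many copies of the fields of Lemma 2.3 side by side. Two further components of $u$, whose gradients record the position $z$, absorb all errors of size $|\triangle z|^2$.

*Step 1: Localization.* Choose open balls $D_n\subset\mathbb R^{d-1}$ of radii $r_n$, $n\ge1$, whose concentric doubles $2D_n$ are pairwise disjoint and lie in $(\frac14,\frac34)^{d-1}$. Choose smooth functions $\chi_n\ge0$ with $\{\chi_n>0\}=D_n$ and $\|\chi_n\|_{C^n}\le2^{-n}$. Put

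$$
\chi=\sum_n\chi_n,\qquad \phi_n=\chi_n^2,\qquad\phi=\chi^2=\sum_n\phi_n .
$$

Let $\zeta_n\in C_c^\infty(2D_n\times(-3,3))$ satisfy $0\le\zeta_n\le1$, $\zeta_n=1$ on $D_n\times[0,2]$ and $|\nabla\zeta_n|\le C/r_n$.

Let $v_n,\psi_n,\Sigma_n,w_n$ be the fields of Lemma 2.3 with parameters $a=a_n$ and $\delta=\epsilon_n$. We take $\nu$ so large that

$$
a_n\le r_n,\qquad \epsilon_n^{1/n}\le\|\phi_n\|_{L^1}. \tag{2.5}
$$

Define

$$
\hat u=\sum_n\zeta_nv_n,\qquad \hat\sigma=\sum_n\big(\phi_n\Sigma_n+\partial_1\phi_n\,\psi_n\otimes e_d\big),\qquad \hat w=\sum_n\phi_nw_n,
$$

$$
G=\sum_nw_n\,(\nabla_x\phi_n+\partial_1\phi_n\,e_1)\in\mathbb R^{d-1},\qquad E(x,y)=-\int_0^y\operatorname{div}_xG(x,\rho)\,d\rho .
$$

The map $\hat u$ is Lipschitz by (2.5) and part 1 of Lemma 2.3. So is $E$, because the $w_n$ depend only on $y$ and are uniformly bounded. The $n$-th term of $\hat\sigma$ has the stream function $\phi_n\psi_n$. Hence $\hat\sigma$ and $(G,E)$ are uniformly convergent sums of Lipschitz, divergence-free fields.

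*Step 2: A two-point inequality.* Let $Z$ be the set of points of $\Omega$ at which $\hat u$ is differentiable. We claim that, for $z,\tilde z\in Z$,

$$
\hat\beta:=\triangle\hat w-\hat\sigma:\triangle\nabla\hat u-G\cdot\triangle x\ \ge\ c\big(|\triangle\hat\sigma|^2+|\triangle G|^2\big)-C_2|\triangle z|^2. \tag{2.6}
$$

Suppose first that $x,\tilde x\in D_n$ and $y,\tilde y<2$. Then $\nabla\hat u=\nabla v_n$ at both points. Dropping the index $n$, we have the identity

$$
\hat\beta=\phi\beta+\tilde w\,(\triangle\phi-\nabla_x\phi\cdot\triangle x)+\triangle w\;\nabla_x\phi\cdot\triangle x-\partial_1\phi\,(\psi\cdot\triangle\partial_yv+tw).
$$

Since $|\nabla_x\phi|\le C\chi$, Lemma 2.3 and Young's inequality yield

$$
\hat\beta\ge c\chi^2Q-C\chi\sqrt Q\,|\triangle z|-C|\triangle z|^2\ge\tfrac c2\chi^2Q-C|\triangle z|^2 .
$$

Moreover $|\nabla\psi|=|\Sigma|\le C$, and therefore

$$
|\triangle\hat\sigma|+|\triangle G|\le C\chi\,(|\triangle\Sigma|+|\triangle w|)+C|\triangle z|\le C\chi\sqrt Q+C|\triangle z| .
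$$

These two estimates give (2.6), with constants independent of $n$.

Suppose next that $x,\tilde x\in D_n$ and $\max\{y,\tilde y\}\ge2$. If $|\triangle z|\ge1$, then (2.6) holds because all fields are bounded. Otherwise $y,\tilde y>1$, and $\hat w,\hat\sigma,G$ vanish at both points.

Finally, suppose that no ball $D_n$ contains both $x$ and $\tilde x$. Then $\chi$ has a zero on the segment joining them. Since $\chi\ge0$, its gradient vanishes there too, so $\chi+\tilde\chi\le C|\triangle z|^2$. Now (2.6) follows from $|\hat w|+|\hat\sigma|+|G|\le C\chi$ and the boundedness of $\nabla\hat u$.

*Step 3: The minimization problem.* Put $M=2C_2+2$ and

$$
u=\begin{pmatrix}\frac12|x|^2\\[2pt] \frac12y^2\\[2pt] \hat u\end{pmatrix},\qquad
\sigma=\begin{pmatrix}\big(Mx+G,\ E-(d-1)My\big)\\[2pt] \big(-\frac{M}{d-1}x,\ My\big)\\[2pt] \hat\sigma\end{pmatrix},\qquad
\mathcal E=\hat w+\frac M2|z|^2 .
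$$

There are $m=2L+2$ components, and $\operatorname{div}\sigma=0$. The first two rows of $\nabla u$ are $(x,0)$ and $(0,y)$. By (2.6) and the Lipschitz continuity of $E$,

$$
\triangle\mathcal E-\sigma:\triangle\nabla u=\hat\beta+\tfrac M2|\triangle z|^2\ge c\big(|\triangle\hat\sigma|^2+|\triangle G|^2\big)+|\triangle z|^2\ge c'|\triangle\sigma|^2 .
$$

Lemma 2.2 with $\xi=\nabla u$ provides $W$ with $DW(\nabla u)=\sigma$ almost everywhere.

In case (D), $\hat u$ vanishes on $\partial\Omega$. Hence $u\in g+V$ and (2.1) holds.

In case (N), choose a smooth $\vartheta$ with $\vartheta(0)=0$ and $\vartheta=1$ on $[1,\infty)$. Define $H$ by the formula for $\sigma$, with $G$ and $\hat\sigma$ replaced by zero and $E$ replaced by $\vartheta(y)E(x,1)$. The series for $E(x,1)$ converges in every $C^k$, so $H$ is smooth. At boundary points with $y=0$ we have $\mathfrak n=-e_d$ and $\sigma\mathfrak n=H\mathfrak n=0$. At all other boundary points either $y\ge3$ or $x\notin\bigcup_nD_n$, and there $\sigma=H$. Termwise integration by parts gives (2.1).

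In both cases $u$ is a minimizer with stress $\sigma$.

*Step 4: The lower bound.* The set $D_n\times(\epsilon_n/2,3\epsilon_n/4)$ lies in $\Omega_{\epsilon_n/3}$, and $\hat\sigma e_1=\phi_n\Sigma_ne_1$ for $x\in D_n$. Since $|D_n|\le1$, we have $\|\phi_n\|_{L^q}\ge\|\phi_n\|_{L^1}$. Part 4 of Lemma 2.3 and (2.5) give

$$
\|\sigma(\cdot+\tfrac14\epsilon_ne_d)-\sigma\|_{L^q(\Omega_{\epsilon_n/3})}\ge c\,a_n\epsilon_n^{1/q}\|\phi_n\|_{L^q}\ge c\,\epsilon_n^{\kappa_J+1/q+1/n}.
$$

As $\epsilon_n\to0$, the theorem follows. □

*Remark 1* For $p=J=2$, the density is convex with Lipschitz gradient and quadratic growth, and $\sigma\notin W^{\theta,2}(\Omega)$ for every $\theta>\frac56$. Here $m=8$ in case (D) and $m=6$ in case (N). The domain may be planar and convex. Larger values of $m$ are obtained by appending zero rows to $u$ and $\sigma$.

*Remark 2* The loss can occur at every point of a set of positive surface measure. Let $\mathcal K\subset(\frac14,\frac34)^{d-1}$ be nonempty, compact and nowhere dense. The closed balls $\overline{2D_n}$ can be chosen successively in the complement of $\mathcal K$ so that they cluster at every point of $\mathcal K$. Step 4 then applies in every neighbourhood of every point of $\mathcal K\times\{0\}$.

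## 3 Optimality of the examples

### 3.1 The matching estimate

We now show that no choice of $W$ and $m$ gives a greater loss. As in [3,6], we combine tangential derivatives with the equilibrium equation. We also use a bound for the energy near the boundary, which comes from the translation argument of [7,11].

**Theorem 3.1** *Let $\Omega$ be bounded and smooth, with $\overline{\Gamma_D}\cap\overline{\Gamma_N}=\emptyset$. Let $W$ satisfy* **H1–H3** *with $p\ge2$, and let $f\in W^{1,p'}(\Omega)$, $g\in C^3(\overline\Omega)$ and $H\in C^2(\overline\Omega)$. If $\sigma$ is the stress of a minimizer $u$ and $1<q\le p'$, then*

$$
\sigma\in W^{1,q}(\Omega)\quad\text{if }q<\tfrac43,\qquad\quad\sigma\in\mathcal N^{\frac1q+\frac14,q}(\Omega)\quad\text{if }q>\tfrac43 .
$$

*Proof* Extend $g$ and $H$ to $\mathbb R^d$ with the same smoothness. Put $\omega=1+|\nabla u|$, $u_0=u-g$, $\hat f=f+\operatorname{div}H$ and

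$$
F(z,A)=W(A+\nabla g(z))-H(z):A .
$$

For $\varphi\in V$, $I(g+\varphi)$ equals $\int_\Omega(F(z,\nabla\varphi)-\hat f\cdot\varphi)$ up to a constant.

Given a field $X\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ with flow $\Phi_t$, we use the competitor $u^t=g+u_0\circ\Phi_t$. A change of variables gives

$$
\int_\Omega F(z,\nabla(u_0\circ\Phi_t))=\int_{\Phi_t(\Omega)}F_t(z,\nabla u_0),\qquad
F_t(z,A)=F\big(\Phi_{-t}(z),A(\nabla\Phi_{-t})^{-1}\big)\det\nabla\Phi_{-t}. \tag{3.1}
$$

By **H2** and (2.3), the $C^{1,1}$ norm of $t\mapsto F_t(z,A)$ on $[-1,1]$ is at most $C(1+|A|)^p$.

*Step 1: The energy near the boundary.* We show that

$$
\int_{\Omega\setminus\Omega_\eta}\omega^p\le C\eta . \tag{3.2}
$$

Take $X=\mathfrak n$ on $\Gamma_D$ and $X=-\mathfrak n$ on $\Gamma_N$, and extend $u_0$ by zero across $\Gamma_D$. For small $t>0$ we have $u^t\in g+V$ and $\|u^t-u\|_{L^p}\le Ct$. The symmetric difference of $\Omega$ and $\Phi_t(\Omega)$ has measure at most $Ct$. Hence (2.2) and (3.1) give

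$$
\int_\Omega\mathcal B(\nabla u^t,\nabla u)+\int_{\Omega\setminus\Phi_t(\Omega)}F(z,\nabla u_0)\le Ct .
$$

Points of $\Omega$ within distance $t/2$ of $\Gamma_N$ lie outside $\Phi_t(\Omega)$, and $F(z,\nabla u_0)\ge c\omega^p-C$. Within distance $t/2$ of $\Gamma_D$ we have $\nabla u^t=\nabla g$. Convexity and **H2** imply $|DW(B)|\ge c|B|^{p-1}-C$, so **H3** gives $\mathcal B(\nabla g,\nabla u)\ge c\omega^p-C$. This proves (3.2).

*Step 2: Tangential derivatives.* We show that, if $X$ is tangent to $\partial\Omega$, then

$$
\int_\Omega\omega^{2-p}|\partial_X\sigma|^2<\infty. \tag{3.3}
$$

Now $\Phi_t(\Omega)=\Omega$, and $u^t\in g+V$ for both signs of $t$. The derivative of $t\mapsto\int_\Omega\hat f\cdot u_0\circ\Phi_t$ is

$$
\int_\Omega(\hat f\circ\Phi_{-t})\cdot(\nabla u_0X)\det\nabla\Phi_{-t},
$$

which is Lipschitz in $t$ because $\hat f\in W^{1,p'}$. Thus $t\mapsto I(u^t)$ is of class $C^{1,1}$ and is minimal at $0$. By (2.2), $\int_\Omega\mathcal B(\nabla u^t,\nabla u)\le Ct^2$.

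Since $|\nabla u^t-(\nabla u)\circ\Phi_t|\le C|t|\,\omega\circ\Phi_t$, **H3** and (2.3) yield

$$
\int_\Omega(\omega+\omega\circ\Phi_t)^{2-p}|\sigma\circ\Phi_t-\sigma|^2\le Ct^2 .
$$

Apply the Cauchy–Schwarz inequality and let $t\to0$. For all $\varphi\in C_c^\infty(\Omega)$ we obtain

$$
|\langle\partial_X\sigma,\varphi\rangle|^2\le C\int_\Omega\omega^{p-2}|\varphi|^2 .
$$

The Riesz representation theorem gives (3.3). Taking $X$ supported in $\Omega$ and using Hölder's inequality, we also recover $\sigma\in W^{1,p'}_{\rm loc}(\Omega)$.

*Step 3: All derivatives.* Let $\varrho=\operatorname{dist}(\cdot,\partial\Omega)$ and $\mathbf n=\nabla\varrho$. Choose fields $X_i$ equal to $e_i-\mathbf n_i\mathbf n$ near $\partial\Omega$, and put $\mathcal T=\sum_i|\partial_{X_i}\sigma|$. Since $\operatorname{div}\sigma=-f$, near the boundary we have

$$
(\partial_k\sigma)\mathbf n=(\partial_{X_k}\sigma)\mathbf n-\mathbf n_k\Big(f+\sum_i(\partial_{X_i}\sigma)e_i\Big),
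$$

and so $|(\partial_k\sigma)\mathbf n|\le2\mathcal T+|f|$.

For small $\eta$ let $\zeta=\min\{1,(\varrho/\eta-1)_+\}$. If $\partial_k^h$ is the difference quotient in direction $e_k$, then (2.1) gives

$$
\int_\Omega\zeta\,\partial_k^h\sigma:\partial_k^h\nabla u=\int_\Omega\big(\zeta\,\partial_k^hf-(\partial_k^h\sigma)\nabla\zeta\big)\cdot\partial_k^hu .
$$

The right side converges as $h\to0$. On the left we use **H3** and Fatou's lemma along a subsequence. Summing over $k$, we get

$$
\int_{\Omega_{2\eta}}\omega^{2-p}|\nabla\sigma|^2\le C+\frac C\eta\int_{\Omega\setminus\Omega_{2\eta}}(\mathcal T+|f|)\,\omega .
$$

By (3.2), (3.3) and the Cauchy–Schwarz inequality, the integral of $\mathcal T\omega$ over $\Omega\setminus\Omega_{2\eta}$ is at most $C\eta^{1/2}$. The trace inequality gives $\int_{\Omega\setminus\Omega_{2\eta}}|f|^{p'}\le C\eta$, so the integral of $|f|\omega$ is at most $C\eta$. Therefore

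$$
\int_{\Omega_\eta}\omega^{2-p}|\nabla\sigma|^2\le C\eta^{-1/2}. \tag{3.4}
$$

*Step 4: Conclusion.* The condition $q\le p'$ is equivalent to $(p-2)q\le p(2-q)$. Hölder's inequality, (3.2) and (3.4) therefore give

$$
\|\nabla\sigma\|_{L^q(\Omega_\eta\setminus\Omega_{2\eta})}\le C\eta^{-1/4}\eta^{1/q-1/2}=C\eta^{1/q-3/4}.
$$

We sum over dyadic values of $\eta$. If $q<\frac43$, this gives $\nabla\sigma\in L^q(\Omega)$. If $q>\frac43$, it gives $\|\nabla\sigma\|_{L^q(\Omega_\eta)}\le C\eta^{1/q-3/4}$. In the second case, for $|h|<\eta$,

$$
\|\sigma(\cdot+h)-\sigma\|_{L^q(\Omega_\eta)}\le|h|\int_0^1\|\nabla\sigma\|_{L^q(\Omega_{(1-\rho)|h|})}\,d\rho\le C|h|^{1/q+1/4}.\qquad\square
$$

### 3.2 The optimal exponents

Since $\kappa_J\to\frac14$, Theorems 2.1 and 3.1 combine as follows.

**Corollary 3.1** *Fix $d\ge2$ and $p\ge2$. Consider all problems* (1.1) *with arbitrary $m$, densities satisfying* **H1–H3**, *smooth domains and data, and pure Dirichlet conditions.*

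1. *Let $\frac43<q\le p'$ and $0<\theta<1$. All stresses belong to $\mathcal N^{\theta,q}(\Omega)$ if and only if $\theta\le\frac1q+\frac14$.*
2. *All stresses belong to $W^{1,p'}(\Omega)$ if $p>4$. This is false if $2\le p<4$.*

*The same statements hold for pure Neumann conditions.*

We do not decide the endpoint $q=\frac43$, which corresponds to $p=4$ in part 2. Nor do we determine the best exponent for a fixed $m$. For $p=q=2$ it lies between $\frac34$ and $\frac34+\frac1{4(2^J-1)}$ once $m\ge4J$ in the Dirichlet case, or $m\ge2J+2$ in the Neumann case.

## A Appendix: Proof of Lemma 2.3

### A.1 Preparations

For a single mode put $\tau=1-\cos kt$. Then $\Sigma(z):\nabla v(\tilde z)=(S'\tilde U+S\tilde U')\cos kt$, so that

$$
\beta=b+\tau K,\qquad b=\tilde U'\triangle S-S'\triangle U,\qquad K=S'\tilde U+S\tilde U'. \tag{A.1}
$$

If $U\in C^{1,1}$, differentiation in $\tilde y$ shows that

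$$
b=\int_y^{\tilde y}\Big(\big(S'(\rho)-S'(y)\big)U'(\rho)+\big(S(\rho)-S(y)\big)U''(\rho)\Big)\,d\rho . \tag{A.2}
$$

We use two consequences of (A.2).

(a) If one of $U,S$ is convex and nonincreasing and the other is concave and nondecreasing, then both terms in (A.2) give nonnegative contributions.

(b) If $U,U',S,S'$ are monotone, then $|b|\le|\triangle S'||\triangle U|+|\triangle S||\triangle U'|$.

The thicknesses and frequencies are

$$
\delta_j=a^{4-2^{2-j}}\quad(0\le j\le J),\qquad k_j=a/\delta_j\quad(1\le j\le J).
$$

Thus $\delta_0=1$, $\delta_1=a^2$, $\delta_J=\delta$, $k_1=a^{-1}$, $k_2=a^{-2}$ and $k_j\le a^{-3}$. For $2\le j\le J$, the ratio $\nu_j=\delta_{j-1}/\delta_j=\nu^{2^{J-j}}$ is an integer, and

$$
2\le\nu_j\le a^{-1},\qquad k_j=\nu_jk_{j-1},\qquad\delta_{j-2}=\nu_j^2\delta_{j-1}. \tag{A.3}
$$

We use the profiles

$$
\lambda_j=(1-y/\delta_j)_+,\qquad\mu_j=(2\lambda_j-1)_+,\qquad\ell=(1-y/a)_+,
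$$

and the indicator function $\iota_j$ of $\{y\le\delta_j/2\}$. Note that $\mu_j\le\iota_j$ and $\lambda_j\le\iota_{j-1}\le2\lambda_{j-1}$.

With $\tau_j=1-\cos k_jt$, define

$$
N_j=a^2(\triangle\lambda_j)^2,\qquad T_j=a^2\tau_j\,\iota_{j-1},\qquad Q_j=|\triangle z|^2+\sum_{i=1}^j(N_i+T_i),\qquad Q=Q_J .
$$

The terms $N_j$ and $T_j$ measure the normal and the tangential separation of $z$ and $\tilde z$ at level $j$. At the coarsest level,

$$
N_0+a^2(\triangle\ell)^2\le2Q_0,\qquad T_1\le a^2\tau_1\le Q_0 . \tag{A.4}
$$

Since $\nu_j$ is an integer, $\tau_j\le\nu_j^2\tau_{j-1}$. Hence

$$
a^2\nu_j^{-2}\tau_j\,\iota_{j-2}\le T_{j-1}\qquad(j\ge2). \tag{A.5}
$$

Level $j$ will consist of one or two modes of frequency $k_j$. Let $\beta_j$ be the sum of their quantities $\beta$. We show, with an absolute constant $C_0$, that

$$
\beta_j\ge\tfrac18(N_j+T_j)-C_0Q_{j-1}\qquad(1\le j\le J). \tag{A.6}
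$$

### A.2 The Dirichlet case

For $1\le j\le J$, level $j$ contains the mode

$$
U=\delta_j(1-\lambda_j),\qquad S=\tfrac12a^2\lambda_j^2 . \tag{A.7}
$$

By (A.1), $b=\frac12N_j$ if $\tilde y<\delta_j$, and $b=N_j$ otherwise. Moreover $K\ge S'\tilde U\ge-a^2\lambda_j$. Thus

$$
\beta\ge\tfrac12N_j-T_j .
$$

For $j=1$ this gives (A.6), by (A.4).

For $j\ge2$ we compensate the term $-T_j$ with a second mode,

$$
U=\tfrac12\delta_{j-1}(1-\lambda_{j-1}^2),\qquad S=16a^2\mu_{j-2}^2 . \tag{A.8}
$$

Here $U'=\lambda_{j-1}$, and $b\ge0$ by (a). By (A.3) and (A.5),

$$
\tau_jS'\tilde U\ge-32a^2\nu_j^{-2}\tau_j\,\iota_{j-2}\ge-32T_{j-1}.
$$

If $y\le\delta_{j-1}/2$, then $\mu_{j-2}\ge\frac34$, so $S\ge8a^2$. In the same range,

$$
\tilde\lambda_{j-1}\ge\tfrac12-|\triangle\lambda_{j-1}|\ge\tfrac14-(\triangle\lambda_{j-1})^2 .
$$

Since $S,\tilde U'\ge0$ and $\tau_j\le2$, it follows for all $y$ that $\tau_jS\tilde U'\ge2T_j-16N_{j-1}$. Adding the two modes, we obtain

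$$
\beta_j\ge\tfrac12N_j+T_j-32T_{j-1}-16N_{j-1},
$$

which implies (A.6). There are $2J-1$ modes, and each has $U(0)=0$.

### A.3 The Neumann case

One mode per level suffices. For $j\ge2$ take

$$
U=\delta_{j-1}\big(3+\tfrac13\lambda_{j-1}^3\big),\qquad S=a^2\big(\mu_{j-2}^2-\tfrac12\lambda_{j-1}^2-\tfrac12\lambda_j^2\big). \tag{A.9}
$$

Then $U'=-\lambda_{j-1}^2$, $0\le S\le a^2$ and

$$
S'=a^2\Big(\frac{\lambda_j}{\delta_j}+\frac{\lambda_{j-1}}{\delta_{j-1}}-\frac{4\mu_{j-2}}{\delta_{j-2}}\Big).
$$

The quantity $b$ is linear in $S$, so we treat the three summands of $S$ in (A.9) separately. By (b), the first contributes at least $-C(N_{j-2}+N_{j-1})$. By (a), the second gives a nonnegative contribution. For the third we use (a) together with $\lambda_{j-1}^2/\delta_j\ge-\frac14\lambda_j'$. Its contribution is at least

$$
\frac{a^2}4\int_y^{\tilde y}\big(\lambda_j(\rho)-\lambda_j(y)\big)\lambda_j'(\rho)\,d\rho=\tfrac18N_j .
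$$

Next, $3\delta_{j-1}\le\tilde U\le4\delta_{j-1}$ and $\tilde\lambda_{j-1}^2\le2\lambda_{j-1}+2(\triangle\lambda_{j-1})^2$. Hence

$$
K\ge a^2\big(3\lambda_{j-1}-16\nu_j^{-2}\iota_{j-2}-\tilde\lambda_{j-1}^2\big)\ge a^2\big(\tfrac12\iota_{j-1}-16\nu_j^{-2}\iota_{j-2}\big)-2N_{j-1}.
$$

By (A.5), $\tau_jK\ge\frac12T_j-16T_{j-1}-4N_{j-1}$. This proves (A.6) for $j\ge2$.

For $j=1$ take

$$
U=\tfrac a3\ell^3,\qquad S=\tfrac12a^2(\ell^2-\lambda_1^2). \tag{A.10}
$$

Since $\ell\ge\frac12$ on $[0,\delta_1]$, the same argument gives $b\ge\frac18N_1-3a^2(\triangle\ell)^2$. Also $K\ge-a^2$. Now (A.6) follows from (A.4). There are $J$ modes, and each has $S(0)=0$.

### A.4 End of the proof

Fix $\gamma\in(0,1)$ with $C_0\gamma/(1-\gamma)\le\frac1{16}$. Multiply the functions $S$ of level $j$ by $\gamma^j$. The resulting modes are those of Lemma 2.3.

*Part 1.* By inspection of (A.7)–(A.10) and by (A.3), every mode satisfies

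$$
|U|\le2a,\qquad k|U|\le4,\qquad|U'|\le1,\qquad|S|\le Ca^2,\qquad|S'|/k\le Ca,
$$

and $S=0$ for $y\ge1$. The only discontinuous $U'$ occurs in (A.7), where $SU'=S$. Hence $w$ is Lipschitz. The boundary values were noted above.

*Part 2.* Since $\beta$ is linear in $S$, (A.6) gives

$$
\beta=\sum_{j=1}^J\gamma^j\beta_j\ge\sum_{j=1}^J\Big(\frac{\gamma^j}8-C_0\sum_{i>j}\gamma^i\Big)(N_j+T_j)-C|\triangle z|^2\ge\frac{\gamma^J}{16}Q-C|\triangle z|^2 .
$$

*Part 3.* It suffices to treat a single mode, of level $j$. With $\mathbf s=(S'/k_j,S)$ we have

$$
|\triangle\Sigma|^2\le2|\triangle\mathbf s|^2+4\tau_j|\mathbf s|^2 .
$$

The vector $\mathbf s/a$ is a Lipschitz function of $(\ell,\lambda_0,\dots,\lambda_J)$, with a constant independent of $a$. By (A.4), $|\triangle\mathbf s|^2\le CQ$. For $j=1$, (A.4) also gives $\tau_1|\mathbf s|^2\le CQ$. For $j\ge2$ we have

$$
|S|\le Ca^2\iota_{j-2},\qquad|S'|/k_j\le a\lambda_j+Ca\nu_j^{-1}\iota_{j-2}. \tag{A.11}
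$$

Since $a\le\nu_j^{-1}$, (A.5) gives $\tau_j|\mathbf s|^2\le C(T_j+T_{j-1})$. Thus $|\triangle\Sigma|\le C\sqrt Q$.

Next we claim that

$$
|S|\,|\triangle U'|+|S|\min\{1,k_j|t|\}\le C\sqrt Q. \tag{A.12}
$$

Consider the first term. In (A.8)–(A.10), $U'$ is a function of $\lambda_{j-1}$ or $\ell$ with Lipschitz constant at most $2$, which gives the bound. In (A.7), $S\triangle U'$ vanishes unless $y<\delta_j\le\tilde y$, and then $|S|\le a^2|\triangle\lambda_j|$.

The second term is at most $C|t|$ if $j\le2$ or $|t|\ge a^2$. In the remaining case $k_2|t|\le1$, so $T_2\ge\frac14a^{-2}t^2\iota_1$. Then (A.11) and $k_j\le a^{-3}$ give

$$
|S|k_j|t|\le Ca^{-1}|t|\,\iota_1\le C\sqrt{T_2}.
$$

This proves (A.12).

The bound for $\triangle w=\tilde U'\triangle S+S\triangle U'$ follows. Finally, direct computation gives

$$
\psi\cdot\triangle\partial_yv+tw=S\tilde U'\Big(t-\frac{\sin k_jt}{k_j}\Big)-tS\triangle U' .
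$$

Since $|t-k_j^{-1}\sin k_jt|\le2|t|\min\{1,k_j|t|\}$, (A.12) bounds the absolute value of this expression by $C|t|\sqrt Q$.

*Part 4.* Consider the mode (A.7) or (A.9) of level $J$. On $(0,\delta)$ the function $S''$ is constant, and $|S''|\ge\gamma^Ja^2\delta^{-2}$. For (A.9) this uses $\delta_{J-1}^{-2}\ge8\delta_{J-2}^{-2}$. Hence $S'/k_J$ changes by at least $\gamma^Ja/4$ over every subinterval of $[0,\delta]$ of length $\delta/4$. □
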